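# The Limits of Threshold Rules for Conformal Early Stopping in Mixed Integer Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal early stopping halts a mixed-integer solver once a learned prediction falls below a calibrated threshold, and returns a poor solution with probability at most $\alpha$. We determine how much expected solve time thresholding can lose when the predictor outputs the exact conditional probability that the incumbent is poor. The benchmark is the fastest rule with the same observations and error probability $r\alpha$, for fixed $r\in(0,1)$. As $\alpha\to0$, the best rule with a fixed number $K$ of threshold values and a time limit loses a worst-case factor $\Theta(\alpha^{-1/K})$. The best randomized threshold schedule with $m=o(\ln(1/\alpha))$ monotone pieces loses a worst-case factor

$$(1+o(1))\,\frac{r}{1-r}\,\ln\frac{\ln(1/\alpha)}{m}.$$

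Monotone schedules therefore lose a factor of order $\ln\ln(1/\alpha)$, and order $\ln(1/\alpha)$ pieces are necessary and sufficient for a bounded loss. The lower bounds hold on explicit mixed-integer linear programs under plain branch-and-bound, when the predictor observes the bounds, the time and the node count.

## 1 Introduction

Many applications solve a stream of similar mixed-integer programs under time pressure. Branch-and-bound (Land and Doig, 1960) often holds a good solution well before its lower bound certifies it, so much of a run has no effect on the answer.

Clarke and Stellato (2026) propose to skip this part of the run. They train a network to estimate the true optimality gap and stop when the estimate drops below a threshold. Conformal prediction selects the threshold so that the solution is $\epsilon$-optimal with probability $1-\alpha$. Their theory controls solution quality and relates the runtime on new instances to the runtime on calibration instances. It does not compare that runtime with the best one possible. They note that a useful speedup needs an accurate predictor.

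In this paper we ask how far the method can go once accuracy is no longer an obstacle. We give it an exact predictor and full knowledge of the instance distribution. We also let its threshold be random and change during the solve. We compare it with the fastest rule that has the same observations and must meet the *stricter* error probability $r\alpha$. Table 1 lists the results.

| Rules | Worst-case runtime factor | Theorem |
|---|---|---|
| One threshold, no time limit | $\infty$ | 4.1 |
| Any rule reading only the rolling minimum of $p_t$, or only the conditional mean gap | $\Theta(1/\alpha)$ | 4.1 |
| $K$ threshold values and a time limit, $K$ fixed | $\Theta(\alpha^{-1/K})$ | 4.2 |
| Monotone schedules | $(1+o(1))\frac{r}{1-r}\ln\ln\frac1\alpha$ | 5.1 |
| $m=o(\ln\frac1\alpha)$ monotone pieces | $(1+o(1))\frac{r}{1-r}\ln\frac{\ln(1/\alpha)}{m}$ | 5.1 |
| $m=\Omega(\ln\frac1\alpha)$ monotone pieces | $O(1)$ | 5.1 |

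*Table 1. Results for fixed $r\in(0,1)$ and $\alpha\to0$. Thresholds are applied to $p_t$, the exact conditional probability that the incumbent is not $\epsilon$-optimal at time $t$.*

In the worst case, a single threshold with a tuned time limit loses the same order as a time limit with no predictor. The natural repair is to loosen the threshold as time passes. Our main result, Theorem 5.1, gives the exact asymptotic limit of this repair and shows how often a schedule must oscillate to do better. Theorem 6.1 then calibrates two of our schedules from finitely many instances.

## 2 Related works

### 2.1 Calibrated stopping rules

Clarke and Stellato (2026) build on split conformal prediction (Vovk, 2012; Angelopoulos and Bates, 2021). Wilson (2024) stops Bayesian optimization by thresholding the posterior probability of $\epsilon$-optimality. Time-dependent thresholds with risk control appear in early classification (Ringel et al., 2024) and in language-model reasoning (Wang et al., 2026). In the latter setting, Dong et al. (2026) report that single-signal rules often save less than a static budget.

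Two recent papers bound distance to optimality from data. Zhang et al. (2026) optimize monotone staircases on the running minimum of a score and certify near-optimality within their class. Wu and Rus (2027) study certificates against all policies, and bound the additive cost of using a summary in terms of the information it discards. We determine the worst-case multiplicative loss of the classes themselves.

### 2.2 Competitive analysis of stopping

Niesen and Tchamkerten (2009) compute optimal tradeoffs between false alarms and delay when a hidden stopping time is tracked under a known law. The closest work to ours is by Ma and Tzamos (2023). They minimize elapsed time plus the current value of a nonnegative supermartingale, and obtain competitive ratios $2$ (deterministic) and $e/(e-1)$ (randomized). This extends ski rental (Karlin et al., 1994) and its version with changing prices (Chawla et al., 2020).

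The idea of stopping at a rate inversely proportional to the current value is due to Ma and Tzamos. We use it in Section 5.2, and our constant-factor bound for unrestricted schedules is an adaptation of their idea to an error constraint. Our contribution is the matching lower and upper bounds for restricted schedules. The lower bounds hold even when the schedule is tuned to the distribution.

## 3 Early stopping with an exact predictor

This section defines the benchmark and the classes of rules. It then gives one tool for upper bounds and one for lower bounds.

### 3.1 Solver runs and stopping rules

A solver minimizes an instance $\theta\sim\mathbf Q$ with optimal value $z^\star\ne0$. It is observed at times $t=0,1,2,\dots$, when it holds a nonincreasing upper bound $U(t)$ and a lower bound $L(t)$. Fix a tolerance $\epsilon\in(0,1/3]$ and define

$$g(t)=\frac{U(t)-z^\star}{|z^\star|},\qquad \nu=\min\{t\mid g(t)\le\epsilon\}.$$

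The solver certifies $\epsilon$-optimality at an observed time $T\ge\nu$, which is bounded by a constant depending on $\mathbf Q$.

Let $\mathcal F_t$ be the history of the covariates up to time $t$. Our upper bounds allow any covariates. Our lower bounds use those in the experiments of Clarke and Stellato: the bounds, their rolling averages, the time and the node count.

A *rule* is a stopping time $\tau\le T$ that uses this history and a random seed independent of $\theta$. Its *error* is $\mathbf P[\tau<\nu]$ and its *runtime* is $\mathbf E\tau$. Let $\mathrm{OPT}(\beta)$ be the infimum runtime over all rules with error at most $\beta$.

Throughout, $0<\beta<\alpha<1$ and $r=\beta/\alpha$. The *price* of a class $\mathcal S$ of rules is

$$R(\mathcal S)=\sup\ \frac{\inf\{\mathbf E\tau\mid \tau\in\mathcal S,\ \mathbf P[\tau<\nu]\le\alpha\}}{\mathrm{OPT}(\beta)}.$$

The supremum is over solvers and distributions with $\mathrm{OPT}(\beta)>0$. Since $\mathrm{OPT}(\alpha)\le\mathrm{OPT}(\beta)$, our lower bounds also hold against a benchmark with error $\alpha$.

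### 3.2 Threshold schedules

The *exact predictor* is

$$p_t=\mathbf P[\nu>t\mid\mathcal F_t].$$

A *schedule* is a sequence $b(t)\ge0$, possibly random but independent of $\theta$. It defines the rule

$$\tau_b=\min\{t\mid p_t\le b(t)\}.$$

We have $\tau_b\le T$ because $p_T=0$. A value $b(t)\ge1$ acts as a time limit. We study two classes.

- $\mathcal S_K$ contains the rules whose schedule almost surely takes at most $K$ distinct values in $[0,1)$.
- $\mathcal M_m$ contains the rules whose schedule almost surely has at most $m$ *monotone pieces*. That is, the time axis splits into at most $m$ intervals, on each of which $b$ is nondecreasing or nonincreasing.

A calibration set is independent of the test instance, so it can be treated as part of the seed. Our lower bounds therefore cover every calibration method with marginal error at most $\alpha$, at every sample size. A single calibrated threshold with a time limit lies in $\mathcal S_1$.

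### 3.3 Comparing two rules

**Lemma 3.1.** *Let $\sigma$ be a rule with error at most $\beta$, and let $\tau$ be a rule with an independent seed. Then, for every $t$,*

$$\mathbf E[p_t\mathbf 1_{\sigma\le t}]\le\beta,\qquad \mathbf E[p_\tau\mathbf 1_{\sigma\le\tau}]\le\beta,\qquad \mathbf P[\tau<\nu]\le\beta+\mathbf E[p_\tau\mathbf 1_{\tau<\sigma}].$$

*Proof.* If an event $A$ is determined by $\mathcal F_t$ and the seeds, then $\mathbf E[p_t\mathbf 1_A]=\mathbf P[A,\ \nu>t]$. So the first two expectations equal $\mathbf P[\sigma\le t<\nu]$ and $\mathbf P[\sigma\le\tau<\nu]$, and both are at most $\mathbf P[\sigma<\nu]$. The same identity gives $\mathbf P[\tau<\nu]=\mathbf Ep_\tau$, and the third claim follows. ∎

### 3.4 A family of mixed-integer programs

For $0<a_1<\dots<a_T<1/2$ and $d\in[1,2]^T$, consider

$$
\begin{array}{ll}
\text{minimize} & 2s+\sum_{k=1}^T(a_ku_k+d_kv_k)\\
\text{subject to} & s+\sum_{k=1}^T(u_k+v_k)=1,\\
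& x_k=u_k/2+v_k,\quad k=1,\dots,T,\\
& s,u,v\ge0,\quad x\in\{0,1\}^T.
\end{array}\tag{1}
$$

Only the costs depend on the parameter $\theta=(a,d)$. We run LP-based branch-and-bound without presolve, cuts or heuristics, starting from the incumbent $s=1$. One time step branches on a fractional variable and solves both children.

**Lemma 3.2.** *For all branching and node selection rules, the run ends at time $T$ with optimal value $\min_k d_k$. At time $t<T$ it has solved $2t+1$ nodes, and*

$$L(t)=a_{t+1},\qquad U(t)=\min\{2,d_1,\dots,d_t\}.$$

*Proof.* At the node $x_1=\dots=x_{k-1}=0$, the unique LP optimum is $u_k=1$. It has value $a_k$, and $x_k=1/2$ is its only fractional variable. The child $x_k=1$ forces $v_k=1$, so it is integral with value $d_k$. The child $x_k=0$ is the next node of the same form, and for $k=T$ it is integral with value $2$. Before time $T$ there is thus exactly one open node and one branching candidate, and $(U-L)/L>1$. ∎

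We can now prescribe what the predictor sees. Take any finitely supported joint law of a time $\nu\in\{0,\dots,T\}$ and *signals* $\xi_0,\dots,\xi_{T-1}$, encoded as numbers in $(0,1)$. Set $a_{t+1}=(t+\xi_t)/(2T)$. Set $d_k=1$ if $k=\nu$, and $d_k=2$ otherwise. Lemma 3.2 gives

$$g(t)=U(t)-z^\star=\mathbf 1_{t<\nu}.\tag{2}$$

At time $t<T$, the history reveals exactly $\xi_0,\dots,\xi_t$, whether $1\le\nu\le t$, and, if so, the value of $\nu$.

We describe such laws by listing *types* of instances with their probability masses. Any remaining mass goes to a separate type with $\nu=0$.

**Remark (predicting the gap).** By (2), on these instances the best least-squares predictor of the absolute or relative gap is $p_t$ itself. Our lower bounds for schedules therefore apply to exact gap prediction too. If the squared loss is weighted by a positive finite function of the current gap, its minimizer is a fixed increasing bijection of $[0,1]$ applied to $p_t$. This leaves $\mathcal S_K$ and $\mathcal M_m$ unchanged.

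## 4 Thresholds with few values

Our examples for schedules mix two kinds of instances. A *decoy* is worth running, because its uncertainty will soon be resolved. A *straggler* is worth abandoning, because any improvement would come only at time $T$. The history tells them apart, but $p_t$ need not.

### 4.1 A single threshold

**Theorem 4.1.** *Let $\alpha\le1/4$.*

1. *Constant schedules have infinite price.*
2. *Rules that read only the time and the history of $\min_{s\le t}p_s$ have price at least $r/(12\alpha)$.*
3. *Rules that read only the time and the history of $\mathbf E[U(t)-z^\star\mid\mathcal F_t]$ have price at least $1/(8\alpha)$.*
4. *Time limits, which belong to both of the last two classes, have price at most $1/(\alpha-\beta)$.*

*Proof.* For parts 1 and 2, let $y=2\alpha+\beta$ and $2\le D<T$. The signal is constant at time $0$ and reveals the type at time $1$. A decoy has mass $2\alpha$ and $\nu=D$. A straggler has mass $\beta/y\in[r/3,1/3]$. It has $\nu=T$ with probability $y$, and $\nu=0$ otherwise.

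Running the decoy until $D$ and stopping everything else at time $1$ has error $\beta$. Hence $\mathrm{OPT}(\beta)\le1+2\alpha D$.

We have $p_0=y$, so a constant threshold of at least $y$ has error $y>2\alpha$. A valid threshold is thus below $y$ with probability at least $1/2$, and then the straggler runs until $T$. The runtime is at least $rT/6$. Letting $T\to\infty$ proves part 1.

For both types, the rolling minimum equals $y$ at all times $t<D$. A rule that stops before $D$ on this history with probability $\pi$ has error at least $2\alpha\pi$. Hence $\pi\le1/2$ and the runtime is at least $rD/6$. Letting $D\to\infty$ proves part 2.

For part 3, let $\Delta=2\epsilon/(1+\epsilon)\le1/2$. Use (1) with $d_k=2$ for $k<T$, and let the first signal reveal one of two types.

- The first has mass $4\alpha$, and $d_T$ is uniform on $\{2,\,2-2\Delta\}$.
- The second has mass $1-4\alpha$ and $d_T=2-\Delta$, so its initial incumbent is $\epsilon$-optimal.

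Running only the first type gives $\mathrm{OPT}(\beta)\le4\alpha T$. The conditional mean gap equals $\Delta$ for both types until time $T$, and stopping before $T$ has error $2\alpha$. A valid rule in the class therefore has runtime at least $T/2$.

For part 4, let $\sigma$ have error at most $\beta$, and use the limit $h=\lfloor\mathbf E\sigma/(\alpha-\beta)\rfloor$. By Markov's inequality, $\mathbf P[h<\nu]\le\beta+\mathbf P[\sigma\ge h+1]\le\alpha$. ∎

### 4.2 Staircases

Each additional threshold value improves the exponent.

**Theorem 4.2.** *For every integer $K\ge1$ and $\alpha\le2^{-K}/6$,*

$$\frac{r}{8K(K+1)}\Big(\frac1{6\alpha}\Big)^{1/K}\le R(\mathcal S_K)\le1+\frac{2Kr}{1-r}\Big(\frac2{\alpha-\beta}\Big)^{1/K}.$$

*Proof.* For the lower bound, let $\Lambda=\lfloor(6\alpha)^{-1/K}\rfloor\ge2$. Set $t_k=\Lambda^k$ and $y_k=\Lambda^{k-K}$, and take $T>t_K$. The first signal reveals one of the following types.

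- Decoy $k\in\{0,\dots,K\}$ has mass $2\alpha/y_k$. It has $\nu=t_k$ with probability $y_k$, and $\nu=0$ otherwise.
- Straggler $k\in\{0,\dots,K-1\}$ has mass $\beta/(Ky_k)$. It has $\nu=T$ with probability $y_k$, and $\nu=0$ otherwise.

The total mass is at most $6\alpha\Lambda^K\le1$. Running each decoy $k$ until $t_k$ and stopping the rest at once has error $\beta$. Hence $\mathrm{OPT}(\beta)\le2(K+1)\alpha\Lambda^K$.

Let $b_k=\max_{t<t_k}b(t)$. If $b_k\ge y_k$, then decoy $k$ contributes error $2\alpha$. So with probability at least $1/2$, a valid schedule has $b_k<y_k\le1$ for all $k$.

On this event, the $K+1$ numbers $b_0\le\dots\le b_K$ take at most $K$ values. Thus $b_{k+1}=b_k<y_k$ for some $k<K$. Straggler $k$ then runs until at least $t_{k+1}$ and contributes runtime at least $\beta\Lambda^{K+1}/K$. The price is at least $r\Lambda/(4K(K+1))$, and $\Lambda\ge(6\alpha)^{-1/K}/2$.

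For the upper bound, let $\sigma$ have error at most $\beta$ and runtime $V$. Now put $\eta=(\alpha-\beta)/2$ and $\Lambda=\eta^{-1/K}$. Let $s_0=0$, $s_k=\lfloor V\Lambda^k\rfloor$ for $1\le k\le K$, and $s_{K+1}=\infty$. Define

$$b(t)=\eta\Lambda^k\quad\text{for }s_k\le t<s_{k+1}.$$

This schedule equals $1$ from time $s_K$ on, so $\tau_b\in\mathcal S_K$. It also satisfies $b(t)\le\eta(1+(t+1)/V)$. On the event $\tau_b<\sigma$ we thus have $p_{\tau_b}\le\eta(1+\sigma/V)$. By Lemma 3.1, the error is at most $\beta+2\eta=\alpha$.

The same lemma and Markov's inequality give $\mathbf P[\sigma\le t<\tau_b]\le\beta/b(t)$. Hence

$$\mathbf E\tau_b\le V+\sum_{k=0}^{K-1}\frac{\beta s_{k+1}}{\eta\Lambda^k}\le V\Big(1+\frac{K\beta\Lambda}{\eta}\Big).$$

Taking the infimum over $\sigma$ completes the proof. ∎

## 5 Thresholds with few monotone pieces

This section allows any number of threshold values and restricts only the shape of the schedule.

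**Theorem 5.1.** *Fix $r\in(0,1)$. Let $\alpha\to0$, write $\ell=\ln(1/\alpha)$, and let $m=m(\alpha)$ be a positive integer. If $m=o(\ell)$, then*

$$R(\mathcal M_m)=(1+o(1))\,\frac r{1-r}\,\ln\frac\ell m.$$

*If $m=\Omega(\ell)$, then $R(\mathcal M_m)=O(1)$. The lower bound holds on instances of (1), and the upper bounds use only nondecreasing pieces.*

### 5.1 Lower bound

Measure the height of a schedule by $b(t)/(\alpha t)$ and divide time into geometric blocks. Our decoys charge the schedule an error proportional to its height in each block where it is monotone. A straggler at height $x$ costs runtime about $r/x$ per block until the schedule reaches it. To keep this cost below $R$, the schedule must reach height $x$ in a fraction about $r/(Rx)$ of the blocks. Summing over $x$ gives a harmonic series, which must fit in the spare error budget.

A schedule might save on this estimate by spacing its high blocks evenly. To prevent this, each straggler is at height $x$ only in a sparse random set of blocks. The next lemma measures the effect. It is a special case of the formula for the magnitude of a finite subset of the line (Leinster, 2013), and we give a direct proof.

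**Lemma 5.2.** *Let $q\in(0,1)$ and $n_1,\dots,n_s\in\{0,\dots,n\}$. Then*

$$\sum_{i,j=1}^s(1-q)^{|n_i-n_j|}\ge\frac{s^2}{1+nq/(2-q)}.$$

*Proof.* Let $\rho=1-q$ and $\phi_k=\sum_{i:\,n_i\le k}\rho^{k-n_i}$. Summing geometric series gives

$$s=(1-\rho)\sum_{k=0}^{n-1}\phi_k+\phi_n,\qquad \sum_{i,j}\rho^{|n_i-n_j|}=(1-\rho^2)\sum_{k=0}^{n-1}\phi_k^2+\phi_n^2.$$

The claim follows from Cauchy–Schwarz, since $(1-\rho)^2/(1-\rho^2)=q/(2-q)$. ∎

*Proof of the lower bound in Theorem 5.1.* For sufficiently small $\alpha$, set

$$B=\Big\lfloor\frac\ell m\Big\rfloor,\quad N=\Big\lfloor\frac\ell{\ln B}\Big\rfloor-3,\quad X=\Big\lfloor\frac B{\ln^3B}\Big\rfloor,\quad q=\frac1{\ln B},\quad H=\sum_{x=2}^X\frac1x.$$

Then $B,N,X\to\infty$, $H=(1+o(1))\ln(\ell/m)$, and $m/N=O(\ln B/B)$.

Let $t_j=B^{j+1}$ for $0\le j\le N$, and let $T=\lceil\alpha^{-2}\rceil$. For $1\le j\le N$, *block* $j$ is the interval $[t_{j-1},t_j)$. The choice of $N$ ensures

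$$\alpha B^2t_N\le1.\tag{3}$$

**Step 1: the distribution.** The first signal reveals the type of the instance.

Decoy $j\in\{0,\dots,N\}$ has mass $1/(Nt_j)$. Given this type, $\nu$ equals each of $t_j+1,\dots,t_j+B$ with probability $\alpha t_j$, and equals $0$ otherwise. Its later signals are constant. As long as the incumbent has not improved,

$$p_t=\alpha Bt_j\quad(t\le t_j),\qquad p_{t_j+i}=\frac{\alpha t_j(B-i)}{1-i\alpha t_j}\le\alpha t_j(B-i+1)\quad(1\le i\le B).\tag{4}$$

The inequality is equivalent to $i(B-i+1)\alpha t_j\le1$, which follows from (3). The decoys have total mass below $1/2$.

Stragglers have total mass $1/2$. The type of a straggler is a triple $(x,I,J)$, drawn as follows.

- The height $x\in\{2,\dots,X\}$ has probability $1/(Hx)$.
- The starting block $I$ is independent of $x$ and uniform on $\{1,\dots,N\}$.
- The set $J$ contains each of $I,\dots,N$ independently with probability $q$.

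The type determines the sequence

$$y(t)=\begin{cases}\alpha t_I,&t<t_{I-1},\\ \alpha xt_j,&t\text{ in block }j\in J,\\ \alpha Bt_j,&t\text{ in block }j\ge I,\ j\notin J,\\ \alpha Bt_N,&t\ge t_N.\end{cases}$$

This sequence is nondecreasing, because $1\le x\le B$ and $Bt_j=t_{j+1}$. It lies in $[2\beta,1]$.

Draw a hidden variable $W$ uniformly from $[0,1]$. Let $\nu=T$ if $W\le2\beta$, and $\nu=0$ otherwise. Call the straggler *active* at time $t<T$ if $W\le2\beta/y(t)$. The signal at time $t$ reports whether it is active. An active straggler was active at all earlier times and has $p_t=y(t)$. An inactive straggler has $p_t=0$.

Consider the rule that runs decoy $j$ until $t_j+B$ and stops everything else at time $0$. Its error is $\beta$, so

$$\mathrm{OPT}(\beta)\le\sum_{j=0}^N\frac{t_j+B}{Nt_j}\le1+\frac3N.\tag{5}$$

Also $\mathrm{OPT}(\beta)>0$, because $\mathbf P[\nu>0]>\beta$.

**Step 2: the error on decoys.** Fix a deterministic schedule $b$ with at most $m$ monotone pieces. Write $\alpha\lambda$ for the total error that the decoys contribute.

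Call decoy $j$ *lost* if $b(t)\ge\alpha Bt_j$ for some $t\le t_j$. A lost decoy contributes error $\alpha B/N$, so at most $N\lambda/B$ decoys are lost.

Call block $j$ *good* if $b$ is monotone on $[t_{j-1},t_j+B]$ and neither decoy $j-1$ nor decoy $j$ is lost. A boundary between two monotone pieces lies in at most two of these intervals. The number $f$ of blocks that are not good therefore satisfies

$$f+1\le2m+2N\lambda/B.\tag{6}$$

Define the height of a good block by

$$h_j=\max_{t_{j-1}\le t\le t_j}\frac{b(t)}{\alpha t_j}.$$

We have $h_j<B$ because decoy $j$ is not lost.

Suppose $h_j\ge2$. Since decoy $j-1$ is not lost, $b(t_{j-1})<\alpha t_j$. So $b$ cannot be nonincreasing on $[t_{j-1},t_j+B]$, and it must be nondecreasing there. For $i=B+1-\lfloor h_j\rfloor$, inequality (4) gives

$$p_{t_j+i}\le\alpha t_j\lfloor h_j\rfloor\le b(t_j)\le b(t_j+i).$$

Decoy $j$ is thus stopped by time $t_j+i$. It contributes error at least $\alpha(B-i)/N=\alpha(\lfloor h_j\rfloor-1)/N$.

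Let $n(x)$ be the number of good blocks with $h_j\ge x$. Summing over blocks gives

$$\sum_{x=2}^Xn(x)\le N\lambda.\tag{7}$$

**Step 3: the runtime on stragglers.** Fix $x$, and call a good block *high* if $h_j\ge x$. Let $Y_x$ count the indices $j\in J$ such that blocks $I,\dots,j$ are all good and no block in $J\cap[I,j)$ is high. At most one counted block is itself high.

Take a counted block $j$ that is not high. Then $y(t)>b(t)$ for every $t<t_j$:

- Before $t_{I-1}$, this holds because decoy $I-1$ is not lost.
- In a block $k\in[I,j]\setminus J$, it holds because $h_k<B$.
- In a block $k\in[I,j]\cap J$, it holds because $h_k<x$.

So a straggler that is active in block $j$ runs through the whole block. Including the mass $1/2$ of the stragglers, the resulting runtime is

$$\frac12\cdot\frac{2\beta}{\alpha xt_j}\,(t_j-t_{j-1})=\Big(1-\frac1B\Big)\frac rx.$$

Averaging over types gives

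$$\mathbf E\tau_b\ge\Big(1-\frac1B\Big)\frac rH\sum_{x=2}^X\frac{\mathbf EY_x-1}{x^2}.\tag{8}$$

The good blocks form at most $f+1$ maximal runs of consecutive indices. Let $n_i$ count the high blocks that precede block $i$ within its run. Averaging over $I$ and $J$ gives

$$\mathbf EY_x=\frac qN\sum_{\text{runs}}\ \sum_{i\le j\text{ in the run}}(1-q)^{n_j-n_i}.$$

Each inner sum is at least half the corresponding sum in Lemma 5.2. We apply that lemma to each run, and then Cauchy–Schwarz across runs, to get

$$\mathbf EY_x\ge\frac q{2N}\cdot\frac{(N-f)^2}{f+1+n(x)q/(2-q)}\ge\frac{(1-q/2)(N-f)^2}{N\big(n(x)+2(f+1)/q\big)}.$$

For positive numbers $A_x$, Cauchy–Schwarz gives $\sum_x1/(x^2A_x)\ge H^2/\sum_xA_x$. We take $A_x=n(x)+2(f+1)/q$ and use (7). Since $\sum_{x\ge2}x^{-2}\le1$, inequality (8) becomes

$$\mathbf E\tau_b\ge\Big(1-\frac1B\Big)\Big(1-\frac q2\Big)\,rH\,\frac{(1-f/N)^2}{\lambda+2X(f+1)/(qN)}-\frac1H.\tag{9}$$

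**Step 4: random schedules.** Now let $b$ be random, with overall error at most $\alpha$. We may assume $\mathbf E\tau_b\le\ell$, since otherwise (5) already gives the result.

The stragglers contribute error at least

$$\beta-\mathbf P[\tau_b=T]\ge\beta-\alpha^2\ell.$$

Hence $\mathbf E\lambda\le1-r+\alpha\ell=1-r+o(1)$. By (6), $\mathbf E(f+1)/N=O(\ln B/B)$. It follows that

$$\frac{\mathbf Ef}{N}=o(1),\qquad\frac{2X\,\mathbf E(f+1)}{qN}=O\Big(\frac1{\ln B}\Big).$$

The function $(u,v)\mapsto u^2/v$ is convex for $v>0$. Averaging (9) over $b$ and using Jensen's inequality gives

$$\mathbf E\tau_b\ge(1-o(1))\frac{rH}{1-r}.$$

Together with (5), this proves the lower bound. ∎

### 5.2 Upper bound

The proof above suggests reaching height $x$ with frequency proportional to $1/x$. Let $Z_0,Z_1,\dots$ be independent, with

$$\mathbf P[Z_t\ge z]=\frac1{1+z},\qquad z\ge0.$$

For $\kappa>0$, the schedule $\kappa Z_t$ has this property but oscillates too often. We take the running maximum of its moderate values and keep only $m-1$ of its extreme values.

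Fix $\omega\ge6$ and define

$$M=\omega\max\Big\{1,\frac{\ln(e/\beta)}m\Big\},\qquad\gamma_t=\kappa M(t+1),\qquad\bar b(t)=\max_{s\le t}\min\{\kappa Z_s,\gamma_s\}.$$

Let $\mathcal W=\{t\mid\beta\le\gamma_t<1\}$. A time $t\in\mathcal W$ is a *spike* if $\kappa Z_t>\gamma_t$. A time $t\in\mathcal W$ is *open* if fewer than $m-1$ spikes precede it. Set

$$b(t)=\begin{cases}\max\{\bar b(t),\kappa Z_t\},&t\text{ open},\\ \bar b(t),&\text{otherwise}.\end{cases}\tag{10}$$

This schedule equals the nondecreasing sequence $\bar b$ except at the first $m-1$ spikes, where it is larger. Cutting just after each of these spikes gives at most $m$ nondecreasing pieces.

We analyze it for an approximate predictor, which Section 6 will use.

**Lemma 5.3.** *Let $\hat p_t\in[0,1]$ be $\mathcal F_t$-measurable, with $p_t/\Gamma\le\hat p_t\le\Gamma p_t$ for some $\Gamma\ge1$. Let $\sigma$ have error at most $\beta$ and runtime $V$. For schedule (10), the rule $\tau=\min\{t\mid\hat p_t\le b(t)\}$ satisfies*

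$$\mathbf P[\tau<\nu]\le\beta+\Gamma A\kappa V,\qquad\mathbf E\tau\le V+\Gamma C\beta/\kappa,$$

*where $A=2+\ln M$ and $C=1+4/\omega$. For the schedule $b(t)=\kappa Z_t$, the same bounds hold with $A=C=1$.*

*Proof.* We take the $Z_t$ independent of $\theta$ and $\sigma$. Note that $\mathbf P[\kappa Z_t\ge p]=\kappa/(\kappa+p)$ for $p\ge0$.

**Error.** If $\tau<\sigma$, then $\hat p_\tau\le\bar b(\sigma-1)$ or $\hat p_\tau\le\kappa Z_\tau$. For an integer $n\ge1$, a union bound gives

$$\mathbf E\,\bar b(n-1)\le\kappa\int_0^{Mn}\min\{1,n/z\}\,dz=\kappa n(1+\ln M).$$

So the first case contributes at most $\kappa V(1+\ln M)$ to $\mathbf E[\hat p_\tau\mathbf 1_{\tau<\sigma}]$. The second case contributes at most

$$\sum_t\mathbf E\Big[\mathbf 1_{t<\sigma}\frac{\kappa\hat p_t}{\kappa+\hat p_t}\Big]\le\kappa V.$$

Lemma 3.1 and $p_\tau\le\Gamma\hat p_\tau$ give the error bound.

**Runtime.** We have $\mathbf E\tau\le V+\sum_t\mathbf P[\sigma\le t<\tau]$. Call $t$ *covered* if it is open or $\hat p_t\le\gamma_t$. This event does not depend on $Z_t$. At a covered time, $\hat p_t\le\kappa Z_t$ implies $\hat p_t\le b(t)$.

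Condition on $\theta$, $\sigma$ and $Z_0,\dots,Z_{t-1}$. If $t$ is covered and $\tau\ge t$, the rule stops at $t$ with probability at least $\kappa/(\kappa+\hat p_t)$. Its probability of continuing is thus at most $\hat p_t/\kappa$ times its probability of stopping. By Lemma 3.1,

$$\sum_t\mathbf P[\sigma\le t<\tau,\ t\text{ covered}]\le\frac1\kappa\mathbf E[\hat p_\tau\mathbf 1_{\sigma\le\tau}]\le\frac{\Gamma\beta}\kappa.$$

An uncovered time has $\gamma_t<\hat p_t\le1$. At most $\beta/(\kappa M)$ times have $\gamma_t<\beta$. Every other uncovered time lies in $\mathcal W$ and is preceded by at least $m-1$ spikes. Let

$$\mu=\sum_{t\in\mathcal W}\frac1{M(t+1)}\le\frac{\ln(e/\beta)}M\le\frac m\omega.$$

Spikes occur independently, with probabilities summing to at most $\mu$. So at least $m-1$ spikes occur with probability at most $\mu^{m-1}/(m-1)!$, and this event is independent of $\theta$ and $\sigma$. Lemma 3.1 and Markov's inequality give $\mathbf P[\sigma\le t,\ \hat p_t>\gamma_t]\le\Gamma\beta/\gamma_t$. The uncovered times in $\mathcal W$ therefore contribute at most

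$$\frac{\Gamma\beta}\kappa\cdot\frac{\mu^m}{(m-1)!}\le\frac{\Gamma\beta}\kappa\,m\Big(\frac e\omega\Big)^m\le\frac{\Gamma\beta}\kappa\cdot\frac e\omega.$$

Here we used $m!\ge(m/e)^m$ and $e/\omega\le1/2$. The three contributions sum to at most $\Gamma C\beta/\kappa$, because $1/M+e/\omega\le4/\omega$.

For $b(t)=\kappa Z_t$, only the second error case occurs, and the argument for covered times applies at every time. ∎

*Proof of the upper bounds in Theorem 5.1.* Apply Lemma 5.3 with $\Gamma=1$ and $\kappa=(\alpha-\beta)/(AV)$. The error is at most $\alpha$. Taking the infimum over $\sigma$ gives

$$R(\mathcal M_m)\le1+\frac r{1-r}(2+\ln M)\Big(1+\frac4\omega\Big).$$

If $m=o(\ell)$, choose $\omega=\max\{6,\ln(\ell/m)\}$. Then $\omega\to\infty$ and $\ln M=(1+o(1))\ln(\ell/m)$. If $m=\Omega(\ell)$, choose $\omega=6$, so that $M$ is bounded. ∎

## 6 Calibrating the schedule

The choice of $\kappa$ above depends on the unknown runtime $V$. Conformal prediction can replace this choice when the schedule has the form $\kappa w(t)$ with a *shape* $w$ that does not depend on $\kappa$. Lemma 5.3 covers two such shapes.

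- The *monotone shape* is $w(t)=\max_{s\le t}\min\{Z_s,M(s+1)\}$ with $M=\omega\ln(e/\beta)$. This is (10) with $m=1$, so $A=2+\ln M$ and $C=1+4/\omega$.
- The *independent shape* is $w(t)=Z_t$, with $A=C=1$.

### 6.1 Method overview

1. **Training.** Fit a predictor $\hat p_t$ to the label $\mathbf 1_{g(t)>\epsilon}$. By Theorem 4.1, the conditional mean gap does not suffice in general.
2. **Calibration.** For each of $c$ fresh solved instances, draw an independent copy of $w$ and compute the score $S=\min_{t<\nu}\hat p_t/w(t)$, with $\min\emptyset=\infty$. Let $\hat\kappa$ be the $k$-th smallest score, where $k=\lfloor\alpha(c+1)\rfloor$.
3. **Deployment.** Draw a new copy of $w$. Stop at the first time that $\hat p_t/w(t)<\hat\kappa$, or at $T$ if this comes earlier. Call this time $\hat\tau$.

### 6.2 Success probability and runtime

**Theorem 6.1.** *Let the calibration and test instances be independent draws from $\mathbf Q$, and suppose $k\ge1$. For every predictor, $\mathbf P[\hat\tau<\nu]\le\alpha$.*

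*Suppose also that $\hat p_t$ satisfies the assumptions of Lemma 5.3. Fix $\delta\in(0,1)$ such that*

$$\alpha'=\frac{k-\sqrt{2k\ln(1/\delta)}}c>\beta,$$

*and fix any rule with error at most $\beta$ and runtime $V>0$. Then, with probability at least $1-\delta$ over the calibration step,*

$$\mathbf E[\hat\tau\mid\hat\kappa]\le\Big(1+\Gamma^2AC\,\frac\beta{\alpha'-\beta}\Big)V.$$

*Proof.* The deployed rule errs exactly when its score is below $\hat\kappa$. In that case its rank among the $c+1$ scores, with random tie-breaking, is at most $k$. By exchangeability this has probability at most $k/(c+1)\le\alpha$.

Let $\kappa_0=(\alpha'-\beta)/(\Gamma AV)$. The rule of Lemma 5.3 with parameter $\kappa_0$ errs exactly when $S\le\kappa_0$, so $\mathbf P[S\le\kappa_0]\le\alpha'$. The binomial Chernoff bound gives

$$\mathbf P[\hat\kappa\le\kappa_0]\le\mathbf P[\mathrm{Bin}(c,\alpha')\ge k]\le\exp\Big(-\frac{(k-c\alpha')^2}{2k}\Big)=\delta.$$

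If $\hat\kappa>\kappa_0$, then $\hat\tau$ stops no later than that rule with the same $w$. Its runtime is then at most $V+\Gamma C\beta/\kappa_0$. ∎

The runtime bound does not involve the certification time $T$. Suppose that $\Gamma=1$, that $r$ and $\delta$ are fixed, and that $\alpha c\to\infty$. Then $\alpha'/\alpha\to1$, and the factor for the independent shape tends to $1/(1-r)$. If also $\alpha\to0$, the monotone shape with $\omega=\max\{6,\ln\ell\}$ attains the asymptotic factor of Theorem 5.1 for $m=1$.

## 7 Conclusion

An exact prediction of current solution quality does not make a threshold rule fast. Against a benchmark with error $r\alpha$, a fixed number $K$ of threshold values loses order $\alpha^{-1/K}$ in the worst case. Monotone schedules reduce the loss to $(1+o(1))\frac r{1-r}\ln\ln(1/\alpha)$, and no further. A bounded loss requires order $\ln(1/\alpha)$ monotone pieces.

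**Limitations.** The results are worst-case, and we ran no experiments. The programs (1) are designed to produce given bound trajectories, and they would be easy for a method that inspects their coefficients. Theorem 5.1 is asymptotic, and $\ln\ln(1/\alpha)$ is small at common error levels. The bounds in Theorem 4.2 match in $\alpha$ but differ by a polynomial in $K$.

The lower bounds concern exact predictors of current quality. They do not cover scores trained to anticipate the value of continuing. They also do not cover the particular loss weighting of Clarke and Stellato, which is singular at zero gap and normalized per instance. The upper bounds need $\beta<\alpha$, and the runtime bound in Theorem 6.1 needs multiplicative accuracy of the predictor.

## References

Angelopoulos, A. N. and Bates, S. (2021). A gentle introduction to conformal prediction and distribution-free uncertainty quantification. arXiv:2107.07511.

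Chawla, S., Gergatsouli, E., Teng, Y., Tzamos, C., and Zhang, R. (2020). Pandora's box with correlations: Learning and approximation. *FOCS*.

Clarke, S. and Stellato, B. (2026). Conformal prediction for early stopping in mixed integer optimization. arXiv:2602.01476.

Dong, Z., Qin, F., and Shah, M. (2026). When does learning to stop help? Configuring risk-controlled early exit for reasoning-model services. arXiv:2606.30852.

Karlin, A. R., Manasse, M. S., McGeoch, L. A., and Owicki, S. (1994). Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11.

Land, A. H. and Doig, A. G. (1960). An automatic method of solving discrete programming problems. *Econometrica*, 28.

Leinster, T. (2013). The magnitude of metric spaces. *Documenta Mathematica*, 18.

Ma, M. and Tzamos, C. (2023). Buying information for stochastic optimization. *ICML*.

Niesen, U. and Tchamkerten, A. (2009). Tracking stopping times through noisy observations. *IEEE Transactions on Information Theory*, 55.

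Ringel, L., Cohen, R., Freedman, D., Elad, M., and Romano, Y. (2024). Early time classification with accumulated accuracy gap control. arXiv:2402.00857.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Wang, X., Suresh, A., Zhang, A., et al. (2026). Conformal thinking: Risk control for reasoning on a compute budget. arXiv:2602.03814.

Wilson, J. T. (2024). Stopping Bayesian optimization with probabilistic regret bounds. arXiv:2402.16811.

Wu, Y. and Rus, V. (2027). Certifying the optimality of a stopping policy. arXiv:2612.47818.

Zhang, X., Li, J., Zheng, B., and Sun, W. (2026). Calibrated early termination with bounded optimality gaps for constrained vector search. arXiv:2611.16148.
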